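\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Stochastic Mirror Descent on Gaussian Mixtures:\\ A Proof by Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parametrized linear model trained by stochastic mirror descent (SMD) converges to the interpolator of least potential. Akhtiamov and Hassibi found that, for data from a binary Gaussian mixture, this interpolator has the same weight distribution, norm and correlations with the class means as the solution of an auxiliary problem containing a single Gaussian vector. These quantities determine the generalization error. Their derivation rests on the convex Gaussian min-max theorem. We give an elementary proof that uses no Gaussian comparison inequality. When the potential is piecewise linear, an optimal basis of the resulting linear program supplies the auxiliary vector explicitly, and Archimedes' theorem on the sphere bounds its density by $O(\sqrt n)$ times the Gaussian density. The argument covers every potential, all means and variances, and every dimension $d$ larger than the sample size $n$, with error bounds independent of $d$.
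\end{abstract}

\section{Introduction}

A model with more parameters than training points can fit its data in many ways, and the training algorithm decides which fit is returned. For linear models, stochastic mirror descent (SMD) started at the minimizer of its potential returns the interpolator of least potential \cite{GLSS,AzH}. To compare potentials, one therefore needs to know what this interpolator looks like on random data.

Akhtiamov and Hassibi \cite{AH} answered this question for a mixture of two Gaussians. Their main theorem, the first in Section~3 of \cite{AH}, replaces the data matrix by one Gaussian vector, for an arbitrary potential. They derive it from the convex Gaussian min-max theorem (CGMT) \cite{Stojnic,TOH}, whose hypotheses they do not check. A complete proof on that route needs Gordon's comparison inequality \cite{Gordon}, truncation of the primal and dual variables, exchanges of minima and maxima, a uniform approximation of the auxiliary objective, and a gap in the optimal cost for each statistic. See \cite{MM} for this programme in the case of the Lasso. Related asymptotic formulas have been proved by approximate message passing \cite{Loureiro} and by the Kac--Rice formula \cite{AMS}.

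The proof given here needs none of these tools. Its idea is that, as a constraint in a convex program, the kernel of a $k\times d$ Gaussian matrix $G$ acts like the random cone $\{w: g^Tw+\sqrt k\|w\|\le0\}$. Indeed, suppose $w$ is optimal under the constraint $Gw=0$, with multiplier $\lambda$. By Cauchy--Schwarz, the same $w$ is optimal over the cone belonging to
\[
g=\frac{G^T\lambda}{\|\lambda\|}-\sqrt k\,\frac{w}{\|w\|}.
\]
It remains to see that this $g$ is nearly Gaussian. For a linear program we can do so one basis at a time, and for one basis the density of $g$ is explicit. Beyond this computation we use only basic convexity and the concentration of Lipschitz functions of a Gaussian vector.

Several ingredients have precedents. Working face by face and then approximating is the method of conic integral geometry \cite{ALMT,MT}, where it gives the probability that a random subspace meets a cone. Here it is applied to the law of an optimizer. The vector $g$ is the Onsager-corrected gradient of message passing. Malik and Hassibi \cite{MH} identify such vectors with those of the CGMT, assuming that the primary and auxiliary solutions agree. For centred data, the width $\E H$ in our proof of Theorem~\ref{thm:near} is the feasibility threshold that Han and Ren \cite[Theorem~1.4]{HR} obtain from the CGMT. The net argument in that proof is Milman's \cite{Milman}, used only in dimension three. We have not seen Lemma~\ref{lem:lp} elsewhere.

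Section~\ref{sec:prelim} sets up the two optimization problems and states three lemmas. Section~\ref{sec:main} states the main results, Section~\ref{sec:spec} applies them to the examples of \cite{AH}, and Section~\ref{sec:conc} concludes. The proofs for Sections~\ref{sec:prelim} and~\ref{sec:main} are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_V$ is the orthogonal projection onto $V$, and $C$ denotes absolute constants. The sample size $n$ is even and larger than an absolute constant, $d>n$, and $k=n-2$. We write $\gamma$ for the standard Gaussian measure on $\R^d$. Every $1$-Lipschitz function $F:\R^d\to\R$ satisfies \cite[Theorem~5.6]{BLM}
\begin{equation}\label{eq:conc}
\gamma\{|F-\E F|>t\}\le 2e^{-t^2/2}\qquad(t>0).
\end{equation}

\subsection{Stochastic Mirror Descent}

The potential $\psi:\R^d\to\R$ is convex and has a unique minimizer $w_0$, so its sublevel sets are bounded. Let $X\in\R^{d\times n}$ hold the features and $y\in\R^n$ the labels. As in \cite{AH}, the weight vector found by SMD from $w_0$ is
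\begin{equation}\label{eq:po}
w^*=\argmin\{\psi(w): X^Tw=y\}.
\end{equation}
We take $w^*$ to be almost surely unique. This holds for every strictly convex potential, and also for $\|\cdot\|_1$ because the data below are in general position. We assume no smoothness, separability or strong convexity.

\subsection{Binary Classification for a Gaussian Mixture Model}

Half of the columns of $X$ are drawn from $\mathcal N(\mu_1,\sigma_1^2I)$ and labelled $1$. The others are drawn from $\mathcal N(\mu_2,\sigma_2^2I)$ and labelled $-1$. All are independent. The generalization error of $w$ depends only on $\|w\|$, $\mu_1^Tw$ and $\mu_2^Tw$. We record these through
\[
a(w)=\Big(\frac{\mu_1^Tw-1}{\sqrt2\,\sigma_1},\ \frac{\mu_2^Tw+1}{\sqrt2\,\sigma_2}\Big),\qquad L(w)=(w,a(w))\in\R^{d+2}.
\]
The map $L$ is affine and never vanishes. Put
\[
r(w)=\|L(w)\|,\qquad \nu(w)=L(w)/r(w),\qquad \rho=\min_w r(w)>0 .
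\]
Divide each equation of $X^Tw=y$ by the $\sigma_j$ of its class. Then apply an orthogonal matrix whose first two rows are the normalized indicators of the classes. The system becomes
\begin{equation}\label{eq:split}
Zw+\sqrt n\,a(w)=0,\qquad Gw=0,
\end{equation}
where $Z\in\R^{2\times d}$ and $G\in\R^{k\times d}$ are independent and have iid standard normal entries.

\subsection{The Auxiliary Problem}

For $g\sim\gamma$, the auxiliary problem of \cite{AH} is
\begin{multline}\label{eq:ah}
\max_{\alpha\ge0}\ \min_{w,\,\beta\ge0}\ \max_{\gamma_1,\gamma_2}\ \psi(w)+\alpha g^Tw+\frac{\alpha}{2\beta}+\frac{\alpha\beta n}{2}\|w\|^2\\
+\frac{\gamma_1(\mu_1^Tw-1)}{\sigma_1}+\frac{\gamma_2(\mu_2^Tw+1)}{\sigma_2}-\frac{\gamma_1^2+\gamma_2^2}{\alpha\beta n}.
\end{multline}
Maximizing over the scalars $\gamma_1,\gamma_2$ leaves $\psi(w)+\alpha g^Tw+\frac{\alpha}{2\beta}+\frac{\alpha\beta n}{2}r(w)^2$. Minimizing over $\beta$ then leaves $\psi(w)+\alpha(g^Tw+\sqrt n\,r(w))$. Thus \eqref{eq:ah} is the Lagrangian form of the convex program
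\begin{equation}\label{eq:ao}
\hat w=\hat w(g)=\argmin\{\psi(w): M_g(w)\ge\sqrt n\},\qquad M_g(w)=-\frac{g^Tw}{r(w)},
\end{equation}
and the $w$-part of any saddle point of \eqref{eq:ah} is $\hat w$. The solution $\hat w$ exists whenever \eqref{eq:ao} is feasible. It is unique because $r$ is strictly convex and $\psi$ has only one local minimizer. Note that $M_g(w)$ is linear and $1$-Lipschitz in $g$.

For $s>0$, call $w$ an \emph{$s$-solution for $g$} if it solves \eqref{eq:ao} up to an error $s$ in the threshold $\sqrt n$:
\[
M_g(w)\ge\sqrt n-s,\qquad\text{and}\qquad M_g(w')\le\sqrt n+s\ \text{ whenever }\psi(w')\le\psi(w).
\]

\subsection{Some Useful Lemmas}

The first lemma is the heart of the proof. It compares $\ker G$ with the cone
\[
\cC(g)=\{w: g^Tw+\sqrt k\,\|w\|\le0\}.
\]

\begin{lemma}\label{lem:lp}
Let $x_1,\dots,x_m\in\R^d$, $m\ge k+2$, be such that any $k+2$ of them are linearly independent. Let $p_1,\dots,p_m$ be distinct reals, and put
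\[
\phi(w)=\min\Big\{\sum_i\theta_ip_i:\ \theta\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_ix_i=w\Big\}\in\R\cup\{\infty\}.
\]
Let $\cF$ be the event that $\phi$ is finite somewhere on $\ker G$. Almost surely on $\cF$ one can define vectors $w_G$ and $g_G$ such that $w_G$ minimizes $\phi$ both on $\ker G$ and on $\cC(g_G)$, and
\[
\Prob(\cF,\ g_G\in B)\le C\sqrt k\,\gamma(B)\qquad\text{for all Borel sets }B.
\]
\end{lemma}

Approximation carries this over to the potential $\psi$.

\begin{lemma}\label{lem:convex}
Let $\cA\not\ni0$ be an affine subspace of dimension at least $k+1$, and suppose $\psi$ almost surely has a unique minimizer $w^*$ on $\cA\cap\ker G$. Let $K=\{\psi<c\}$ with $c\le\infty$, let $T$ be closed, and let $B$ be Borel. Suppose that for every $g\in B$ the set $\cA\cap K\cap\cC(g)$ is contained in $T$, and is nonempty if $c<\infty$. Then
$\Prob(w^*\notin T)\le C\sqrt k\,(1-\gamma(B))$.
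\end{lemma}

The last lemma is deterministic. It uses the curvature of the constraint in \eqref{eq:ao}, which is why $\psi$ needs none.

\begin{lemma}\label{lem:stable}
Let $w$ be an $s$-solution for $g$, suppose $\hat w=\hat w(g)$ exists, and put $\delta=(12s/\sqrt n)^{1/2}$. Then $\|\nu(w)-\nu(\hat w)\|\le\delta$. If $\delta\,r(\hat w)\le\rho/2$, then also $\|L(w)-L(\hat w)\|\le3\delta\,r(\hat w)^2/\rho$.
\end{lemma}

\section{Main Results}\label{sec:main}

From now on $s=9\sqrt{\log n}$, so that $\delta=\sqrt{108}\,(\log n/n)^{1/4}$. The first theorem holds for all $d>n$, all means and variances, and every potential.

\begin{theorem}\label{thm:near}
Let $A\subset\R^d$ be a Borel set with $\gamma(A)\ge1/n$. With probability at least $1-C/n$, the SMD solution $w^*$ is an $s$-solution for some $g\in A$.
\end{theorem}

So any property that the near-solutions of the auxiliary problem share with probability at least $1/n$ holds for $w^*$ with high probability. Together with Lemma~\ref{lem:stable}, this gives the theorem of Akhtiamov and Hassibi in a quantitative form.

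\begin{theorem}\label{thm:main}
Let $n\to\infty$, and let $d$, $\psi$, $\mu_j$, $\sigma_j$ and a $1$-Lipschitz function $f:\R^{d+2}\to\R$ depend on $n$ in any way. Suppose that $\hat w$ exists with probability tending to one. Then, for any joint law of $X$ and $g$, the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] $|f(\nu(w^*))-f(\nu(\hat w))|\le\delta$.
\item[(b)] $|f(L(w^*))-f(L(\hat w))|\le3\delta R^2/\rho=o(R)$, for any deterministic $R=o(\rho/\delta)$ such that $\Prob(r(\hat w)\le R)\to1$.
\end{enumerate}
In particular, the bound in (b) holds for each of the statistics
\[
\|w\|,\qquad \frac{\mu_1^Tw}{\sqrt2\,\sigma_1},\qquad \frac{\mu_2^Tw}{\sqrt2\,\sigma_2},\qquad \frac1d\sum_{i=1}^d h(\sqrt d\,w_i)\quad(h:\R\to\R\ \ 1\text{-Lipschitz}).
\]
\end{theorem}

The first three statistics give the generalization error, and the last says that the empirical distributions of the weights match. Part (a) matches all of them up to the common scale $r$, and part (b) fixes that scale. Its condition asks only that the predicted value $r(\hat w)$ not exceed its least possible value $\rho$ by a factor of about $n^{1/4}$. No such condition is written in \cite{AH}, where the theorem is stated informally, but Remark~\ref{rem:needed} shows that the statement is false without one.

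\section{Specific Results}\label{sec:spec}

This section discusses the condition in Theorem~\ref{thm:main}(b) and is not used in the proofs. We first check the condition for the two potentials studied in \cite{AH}. The means are arbitrary, so both data models of that paper are included.

\begin{lemma}
Let $\psi$ be $\|\cdot\|^2$ or $\|\cdot\|_1$, and let $d/n\to\kappa\in(1,\infty)$. Then Theorem~\ref{thm:main} applies with $R=\rho\log n$, and the error in (b) is $o(\rho)$.
\end{lemma}

\begin{proof}
The minimizer $w_1$ of $r$ lies in the span of $\mu_1,\mu_2$. Let $\tilde g$ be the component of $g$ orthogonal to this span, and put $w=w_1-b\rho\,\tilde g/\|\tilde g\|$. Then $r(w)=\rho\sqrt{1+b^2}$ and $-g^Tw=\rho\,(b\sqrt d+O_P(1))$. For a large constant $b$, the point $w$ is therefore feasible with probability tending to one. For either potential this gives $\|\hat w\|_1\le\sqrt d\,\|w\|\le\sqrt d\,r(w)$. Hence $r(\hat w)\le\|g\|_\infty\|\hat w\|_1/\sqrt n=O_P(\rho\sqrt{\log n})$.
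\end{proof}

\begin{remark}
Let $\psi$ be arbitrary, the $\sigma_j$ fixed and $\|\mu_1-\mu_2\|$ bounded. The identity
\[
(\mu_1-\mu_2)^Tw-\sqrt2\,\sigma_1a_1(w)+\sqrt2\,\sigma_2a_2(w)=2
\]
shows that $\rho$ is bounded below. If the predictions $\|\hat w\|^2$, $\mu_1^T\hat w$, $\mu_2^T\hat w$ are bounded in probability, we may take $R=\log n$. They then differ from the values for $w^*$ by $o_P(1)$.
\end{remark}

\begin{remark}\label{rem:needed}
Take $\mu_1=\mu_2=0$, $\sigma_1=\sigma_2=1$, $\psi=\|\cdot\|^2$ and $d=n+1$. Then $\|w^*\|^2=y^T(X^TX)^{-1}y$ is distributed as $n/\chi^2_2$, so it has order $n$. The auxiliary problem is feasible when $\|g\|^2>n$, which has probability about $1/2$. In that case $\|\hat w\|^2=n/(\|g\|^2-n)$ has order $\sqrt n$. So the two norms do not match, and $r(\hat w)/\rho$ has order $n^{1/4}$. Appending $2n$ coordinates with a sufficiently large weight in $\psi$ makes the auxiliary problem feasible with high probability and keeps the mismatch.
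\end{remark}

\section{Conclusion}\label{sec:conc}

The Gaussian vector in the auxiliary problem for SMD can be built from the solution and the multipliers of the interpolation problem, and a density computation for one basis of a linear program replaces the Gaussian comparison theorem. The mixture enters only through the two rows $Z$ in \eqref{eq:split}. We have not tried to optimize the rate $(\log n/n)^{1/4}$.

\appendix
\section{Technical proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Minimizing $\phi$ on $\ker G$ is a linear program in $\theta\ge0$ with the $k+1$ constraints $\sum\theta_i=1$ and $\sum\theta_iGx_i=0$.

\emph{A vector for each basis.} Fix a set $I$ of $k+1$ indices and let $V=\operatorname{span}\{x_i:i\in I\}$. Define $e,p\in V$ by $e^Tx_i=1$ and $p^Tx_i=p_i$ for $i\in I$. They span a plane $\Pi$, since the $p_i$ are distinct. The line $V\cap\ker G$ is uniformly distributed in $V$. So almost surely it contains exactly one point $w_I=\sum_{i\in I}\theta_ix_i$ with $e^Tw_I=1$, and none of these $\theta_i$ is zero. The vector
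\[
\xi=(ep^T-pe^T)w_I=(p^Tw_I)e-p
\]
is nonzero and orthogonal to $w_I$, so $P_VG^T\lambda=\xi$ for a unique $\lambda\ne0$. Put
\[
u=w_I/\|w_I\|,\qquad g_I=G^T\lambda/\|\lambda\|-\sqrt k\,u .
\]
Both $w_I$ and $\lambda$ depend only on the restriction $G_V$ of $G$ to $V$, which is independent of $GP_{V^\perp}$. The reduced costs $\Delta_j=p_j+\lambda^TGx_j-p^Tw_I$ vanish for $j\in I$. For $j\notin I$ they are almost surely nonzero, because $x_j\notin V$.

\emph{The law of $g_I$ is at most $C\sqrt k\,\gamma$.} Given $G_V$, the component $P_{V^\perp}g_I$ is standard normal on $V^\perp$. It suffices to treat the other component,
\[
z=P_Vg_I=\tau\,\xi/\|\xi\|-\sqrt k\,u,\qquad \tau=\|\xi\|/\|\lambda\|.
\]
View $G_V$ as a $k\times(k+1)$ Gaussian matrix and write $G_V=W^{1/2}O$ with $W=G_VG_V^T$. By rotation invariance, $W$ and $O$ are independent and the law of $W$ is invariant under orthogonal conjugation. Now $u$ and $\xi$ depend only on $O$, while $\lambda=W^{-1/2}O\xi$ and $\|O\xi\|=\|\xi\|$. Hence $\tau^2$ is independent of $u$ and distributed as $1/(W^{-1})_{11}$. This is the squared distance from one row of $G_V$ to the span of the other $k-1$. So $\tau^2$ has the $\chi^2_2$ density $\frac12e^{-x/2}$.

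Multiply $u$, $\xi$ and $z$ by a common independent random sign. The original law of $z$ is at most twice the new one, and $u$ is now uniform on the unit sphere of $V$. Split $z$ into $P_\Pi z$ and $\zeta=z-P_\Pi z=-\sqrt k\,(u-P_\Pi u)$. Deleting two coordinates of a uniform point on a sphere gives a uniform point in a ball. (This is Archimedes' theorem: $\|u-P_\Pi u\|^2$ has law $\mathrm{Beta}(\frac{k-1}2,1)$.) So $\zeta$ is uniform in a $(k-1)$-dimensional ball of radius $\sqrt k$. By Stirling's formula, the volume $v_k$ of this ball is at least $(2\pi e)^{k/2}/(C\sqrt k)$.

The matrix $ep^T-pe^T$ is a multiple of $P_\Pi$ followed by a quarter turn of $\Pi$, so it commutes with rotations of $\Pi$. Given $\zeta$, the law of $P_\Pi z$ is therefore rotation invariant. Since $\xi\perp u$, we have $\|P_\Pi z\|^2+\|\zeta\|^2=\|z\|^2=k+\tau^2$. In polar coordinates on $\Pi$, the density of $z$ on its support is thus
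\[
\frac1{v_k}\cdot\frac1{2\pi}\exp\Big(\frac{k-\|z\|^2}2\Big)\ \le\ C\sqrt k\,(2\pi)^{-(k+1)/2}\exp\Big(-\frac{\|z\|^2}2\Big),
\]
as claimed.

\emph{An optimal basis $I$ can be recovered from $g_I$.} On $\cF$ the linear program has an optimal basis $I$, that is, one with all $\theta_i\ge0$ and all $\Delta_j\ge0$. Set $w_G=w_I$ and $g_G=g_I$. Since $Gw_I=0$, we have $w_I\in\cC(g_I)$. If a convex combination $w'=\sum\theta_j'x_j$ lies in $\cC(g_I)$, then $\lambda^TGw'=\|\lambda\|(g_I^Tw'+\sqrt k\,u^Tw')\le0$, and so
\[
\sum_j\theta_j'p_j\ \ge\ p^Tw_I+\sum_j\theta_j'\Delta_j\ \ge\ p^Tw_I .
\]
Equality holds for $\theta'=\theta$, and it forces $\theta'$ to vanish outside $I$. Hence $w_I$ minimizes $\phi$ on $\cC(g_I)$. Moreover $g_I$ belongs to the set $E_I$ of those $g$ for which $I$ is the union of the supports of all optimal weights over $\cC(g)$. The sets $E_I$ are semialgebraic and disjoint, so
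\[
\Prob(\cF,\ g_G\in B)\le\sum_I\Prob(g_I\in B\cap E_I)\le C\sqrt k\sum_I\gamma(B\cap E_I)\le C\sqrt k\,\gamma(B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Choose a dense sequence $(x_i)$ in $\cA$ with any $k+2$ terms affinely independent. As $0\notin\cA$, they are also linearly independent. Choose distinct $p_i\in[\psi(x_i),\psi(x_i)+1/i]$. Let $\phi_m,\cF_m,w_m,g_m$ be given by Lemma~\ref{lem:lp} for the first $m$ points. Each point of $\cA$ is a convex combination of arbitrarily close $x_i$ with arbitrarily large indices, so $\phi_m\downarrow\psi$ on $\cA$. Almost surely, then, $\cF_m$ holds for large $m$ and
\[
\psi(w_m)\le\phi_m(w_m)\le\phi_m(w^*)\to\psi(w^*).
\]
Since sublevel sets are bounded and $w^*$ is unique, $w_m\to w^*$.

Let $B_m=\{g\in B:\min_{\cC(g)}\phi_m<c\}$ if $c<\infty$, and $B_m=B$ otherwise. Then $B_m\uparrow B$. If $\cF_m$ holds and $g_m\in B_m$, then $w_m\in\cA\cap K\cap\cC(g_m)\subset T$. Therefore $\Prob(\cF_m,\ w_m\notin T)\le C\sqrt k\,(1-\gamma(B_m))$. As $T$ is closed, Fatou's lemma finishes the proof.
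\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $r,\nu$ and $\hat r,\hat\nu$ for the values at $w$ and $\hat w$. Let $\bar w$ be the convex combination of $w$ and $\hat w$ with weights proportional to $1/r$ and $1/\hat r$. By convexity, either $\psi(\bar w)\le\psi(w)$ or $\psi(\bar w)<\psi(\hat w)$. In both cases $M_g(\bar w)\le\sqrt n+s$. Since $L$ is affine,
\[
M_g(\bar w)=\frac{M_g(w)+M_g(\hat w)}{\|\nu+\hat\nu\|}\ge\frac{2\sqrt n-s}{\|\nu+\hat\nu\|}.
\]
So $\|\nu+\hat\nu\|\ge2-3s/\sqrt n$, and $\|\nu-\hat\nu\|^2=4-\|\nu+\hat\nu\|^2\le\delta^2$.

Let $w_1$ minimize $r(\cdot)$. Then $\nu(w_1)^TL(\cdot)$ is identically $\rho$, so $|\rho/r-\rho/\hat r|\le\delta$. Equivalently, $|\hat r/r-1|\le\delta\hat r/\rho$. If the right side is at most $1/2$, then $r\le2\hat r$ and $|r-\hat r|\le2\delta\hat r^2/\rho$. Hence $\|r\nu-\hat r\hat\nu\|\le|r-\hat r|+\delta\hat r\le3\delta\hat r^2/\rho$.
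\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $t=s/3$, so that the bound in \eqref{eq:conc} is $2n^{-9/2}$. We condition on $Z$ in \eqref{eq:split} and apply Lemma~\ref{lem:convex} to $\cA=\{w:Zw+\sqrt n\,a(w)=0\}$. This set avoids $0$ and almost surely has dimension $d-2\ge k+1$.

\emph{The sets $K$ and $T$.} For $c>\psi(w_0)$ and $K=\{\psi<c\}$, put
\[
H(g)=\sup_{w\in K}M_g(w).
\]
This function is sublinear and $1$-Lipschitz. By convexity the bounded sets $K$ vary continuously with $c$ in the Hausdorff metric, and they shrink to $w_0$ as $c\downarrow\psi(w_0)$. So $\E H$ increases continuously from $0$. Fix $c$ with $\E H=\sqrt n+2t$. If there is no such finite $c$, take $c=\infty$; then $\E H\le\sqrt n+2t$ by monotone convergence.

By \eqref{eq:conc} there is a compact set $A'\subset A\cap\{H\le\sqrt n+3t\}$ with $\gamma(A')\ge1/(2n)$. The set
\[
T=\{w\in\overline K:\ M_{g'}(w)\ge\sqrt n-3t\ \text{ for some }g'\in A'\}
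\]
is closed, and each of its points is an $s$-solution for some $g'\in A$. It remains to show that $\Prob(w^*\notin T)\le C/n$.

\emph{The set $B$.} Let $D(g)=\operatorname{dist}(g,A')$. Since $D$ vanishes on a set of measure greater than $2n^{-9/2}$, \eqref{eq:conc} gives $\E D\le t$. Let $N$ be a $1/n$-net of the unit sphere of $\R^3$ with at most $(3n)^3$ points. For $g\in\R^d$, let $\Gamma$ be the $3\times d$ matrix formed by appending the row $g^T$ to $Z$. Let $B$ be the set of $g$ such that
\[
|H(\Gamma^Tv)-\E H|\le t\quad\text{and}\quad D(\Gamma^Tv)\le2t\qquad\text{for all }v\in N.
\]
When $g\sim\gamma$ is independent of $Z$, each $\Gamma^Tv$ has law $\gamma$. So \eqref{eq:conc} gives $\E_Z(1-\gamma(B))\le Cn^{-3/2}$. The theorem follows by averaging Lemma~\ref{lem:convex} over $Z$, once we check its two hypotheses for $g\in B$.

\emph{Containment.} Let $w\in\cA\cap K\cap\cC(g)$. Then $\|\Gamma w\|^2=n\|a(w)\|^2+(g^Tw)^2\ge k\,r(w)^2$. Choose $v\in N$ within $1/n$ of $-\Gamma w/\|\Gamma w\|$, and $g'\in A'$ within $2t$ of $\Gamma^Tv$. Then $M_{g'}(w)\ge(1-1/n)\sqrt k-2t\ge\sqrt n-3t$, so $w\in T$.

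\emph{Nonemptiness when $c<\infty$.} On $N$, the sublinear function $v\mapsto H(\Gamma^Tv)$ lies between $\sqrt n+t$ and $\sqrt n+3t$. Its maximum $S$ on the sphere satisfies $S\le\sqrt n+3t+S/n$, so $S\le n$. Hence
\begin{equation}\label{eq:allv}
H(\Gamma^Tv)\ge\sqrt n+t-S/n>\sqrt n\qquad\text{for every unit }v\in\R^3.
\end{equation}
Consider the convex set $\{\Gamma w+\sqrt n\,(a(w),b):\ w\in K,\ b\ge\|w\|\}\subset\R^3$. If it missed the origin, some unit $v$ would have a nonnegative inner product with all its points. Taking $b=\|w\|$ would give $v^T\Gamma w+\sqrt n\,r(w)\ge0$ on $K$, contrary to \eqref{eq:allv}. So it contains the origin. The corresponding $w$ lies in $\cA\cap K$ and satisfies $g^Tw\le-\sqrt n\,\|w\|$, so it lies in $\cC(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), let $\Omega$ be the set of $g$ for which $\hat w(g)$ exists and $r(\hat w(g))\le R$. On $\Omega$ put $F(g)=f(L(\hat w(g)))$. For large $n$, choose a quantile $q$ with
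\[
\gamma(\Omega\cap\{F<q\})\le1/n\le\gamma(\Omega\cap\{F\le q\}).
\]
Apply Theorem~\ref{thm:near} to $A=\Omega\cap\{F\le q\}$, and then Lemma~\ref{lem:stable}. With probability at least $1-C/n$ we get $f(L(w^*))\le q+3\delta R^2/\rho$. With probability at least $\gamma(\Omega)-1/n$ we have $q\le f(L(\hat w))$. This proves one side of (b), and replacing $f$ by $-f$ proves the other.

Part (a) follows in the same way, with $\nu$ in place of $L$ and no restriction on $r(\hat w)$. Finally, each statistic listed in the theorem is a $1$-Lipschitz function of $L(w)$, the last one by Cauchy--Schwarz.
\end{proof}

\end{document}
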